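# Generalized Partially Linear Single-Index Models When the Model May Be False

Claude

*Autonomous unpublished manuscript*

The usual root-$n$ theory for a regression with predictor $\eta(\boldsymbol\alpha^T\mathbf X)+\boldsymbol\beta^T\mathbf Z$ assumes that the mean really has this form. We drop that assumption and estimate the parameters of the best quasilikelihood approximation, taken to be well identified. The regression function and the design density have Hölder smoothness $s\in(1,2]$ in one index covariate, and the density fades out smoothly and rapidly. The other covariates are bounded, the response has all moments, and the quasilikelihood is strictly concave. If the $L_2$ error of the model is at most $\delta$, with $s$ and $\delta$ known, the minimax rate over a class containing a nondegenerate correct model is

$$n^{-1/2}+\min\left\{n^{-(4s-2)/(4s+1)},\ \delta^{3/(2s+1)}n^{-(2s-2)/(2s+1)}\right\}.$$

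A uniform normal limit with the sandwich covariance of the profile quasilikelihood is attainable if and only if $s>5/4$ or $\delta=o(n^{-(5-2s)/6})$. When the mean and variance models are right, this limit is the one found by Carroll, Fan, Gijbels and Wand.

KEY WORDS: Minimax Rates; Misspecification; Profile Quasilikelihood; Single-Index Models; Twicing Kernels; U-Statistics.

## 1 INTRODUCTION

### 1.1 Motivation

Carroll, Fan, Gijbels & Wand (1995) analyzed coronary heart disease in the Framingham study with the model

$$\operatorname{logit}P(Y=1\mid\mathbf X,Z)=\eta(\boldsymbol\alpha^T\mathbf X)+\beta Z,$$

where $\mathbf X$ records age, blood pressure and cholesterol, and $Z$ records smoking. Their main result, Theorem 5, gives a root-$n$ normal limit for the estimate of $(\boldsymbol\alpha,\beta)$. It assumes that the model holds exactly and that $\eta$ and the design density have two derivatives.

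Three risk factors are unlikely to act exactly through one linear combination. The fitted index can still be read as an estimate of the best one-dimensional summary of risk. In a regular parametric model, such a reading changes the standard errors but leaves the rate alone (White, 1982).

Here the rate itself can change. Under the conditions described below, any smoothness above one derivative suffices when the model is true. When the model may be false, root-$n$ estimation needs $5/4$ derivatives. We determine the rate for every size of the model error, and we determine exactly when the normal limit survives.

### 1.2 The Models

We observe $n$ independent copies of $O=(Y,\mathbf X,\mathbf Z)$ with law $P$, where $\mathbf X$ and $\mathbf Z$ have lengths $p\ge2$ and $q\ge0$. Write $\mathbf X=(X_1,\mathbf T^T)^T$ and $\mathbf W=(\mathbf T^T,\mathbf Z^T)^T$. Let $r(x,\mathbf w)=E(Y\mid X_1=x,\mathbf W=\mathbf w)$.

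We fix the scale of the index by taking $\boldsymbol\alpha=(1,\boldsymbol\tau^T)^T$. The parameter $\boldsymbol\theta=(\boldsymbol\tau,\boldsymbol\beta)$ lies in a compact convex set $\Theta\subset\mathbb R^d$, where $d=p+q-1$. For a known link $g$ with inverse $\mu$, the working model is

$$r=\mu\{\eta(U)+\boldsymbol\beta^T\mathbf Z\},\qquad U=X_1+\boldsymbol\tau^T\mathbf T.\tag{1}$$

Let $V$ be a working variance function, and put $\rho_j=(\mu')^j/V(\mu)$. The quasiscore and the quasilikelihood are

$$q_1(x,y)=\{y-\mu(x)\}\rho_1(x),\qquad q_0(x,y)=\int_0^xq_1(t,y)\,dt,$$

and $q_2=\partial q_1/\partial x$. Whether or not (1) holds, define

$$\mathcal L(\boldsymbol\theta)=\sup_\eta E\,q_0\{\eta(U)+\boldsymbol\beta^T\mathbf Z,Y\},$$

with the supremum over bounded measurable functions. Call the maximizing function $\eta_\theta$, and let $m_\theta=\eta_\theta(U)+\boldsymbol\beta^T\mathbf Z$. The target $\boldsymbol\theta_P$ is the maximizer of $\mathcal L$. It is the usual parameter when (1) holds. Lack of fit is measured by

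$$\delta_P(\boldsymbol\theta)=\left[E\{r-\mu(m_\theta)\}^2\right]^{1/2}.$$

For $1<s\le2$ and $0\le\delta\le\infty$, let $\mathcal P_s(\delta)$ consist of the laws that satisfy Condition 2 of the appendix and have $\delta_P(\boldsymbol\theta_P)\le\delta$. In brief, the condition asks that

- $r$ and the conditional density of $X_1$ given $\mathbf W$ have smoothness $s$ in $x$;
- this density fades out smoothly and rapidly, as a normal density does;
- $\mathbf W$ is bounded and $Y$ has all conditional moments;
- $\mathcal L$ has a well separated interior maximum with nonsingular Hessian.

No smoothness in $\mathbf W$ is needed, and $\mathbf W$ may be discrete. The bound $\delta$ may depend on $n$. The price of misspecification turns out to be

$$\Delta_n=\min\left\{n^{-(4s-2)/(4s+1)},\ \delta^{3/(2s+1)}n^{-(2s-2)/(2s+1)}\right\}.\tag{2}$$

Most work on (1) and its special cases takes the mean model to be correct. Examples are Härdle, Hall & Ichimura (1993), Cui, Härdle & Zhu (2011), Wang & Cao (2018), Kuchibhotla & Patra (2020) and Xu, Jia, Chen & Chen (2026).

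The work closest to ours is that of Ichimura & Lee (2010), who obtain the normal limit of least squares in a misspecified single-index model. Ai & Chen (2007) treat misspecified semiparametric moment models, and the form of the influence function is that predicted by Newey (1994). These papers give sufficient conditions for root-$n$ normality. To our knowledge, the smoothness threshold and the rate (2) are new.

Similar thresholds are known for integral functionals. The integrated square of the $k$th derivative of a density can be estimated at rate $n^{-1/2}$ when $s\ge2k+1/4$, and at rate $n^{-4(s-k)/(4s+1)}$ otherwise (Bickel & Ritov, 1988; see also Birgé & Massart, 1995). We find that the gradient of $\mathcal L$ behaves like the case $k=1/2$, with one of its two factors measuring lack of fit.

### 1.3 Outline

Section 2 defines the estimator. Section 3 treats the estimated score, and Section 4 contains the main results and their converses. Standard errors are the subject of Section 5, and Section 6 discusses limitations. Conditions and proofs are in the appendix (Section 7).

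## 2 MAXIMUM QUASILIKELIHOOD

### 2.1 The Profile Score

Fix $\boldsymbol\theta$, write $\eta=\eta_\theta$, and let $f$ be the density of $U$. With $q_1$ and $q_2$ evaluated at $(m_\theta,Y)$, define

$$a(u)=-f(u)E(q_2\mid U=u),\qquad \mathbf R(u)=\frac{E(q_2\mathbf W\mid U=u)}{E(q_2\mid U=u)},\qquad \mathbf c(u)=f(u)E(q_1\mathbf W\mid U=u).$$

Put $\widetilde{\mathbf W}=\mathbf W-\mathbf R(U)$. Partition $\widetilde{\mathbf W}$ as $(\widetilde{\mathbf T},\widetilde{\mathbf Z})$ and $\mathbf c$ as $(\mathbf c_T,\mathbf c_Z)$. By construction,

$$E(q_1\mid U)=0,\qquad E(q_2\widetilde{\mathbf W}\mid U)=\mathbf 0.\tag{3}$$

Lemma A.2 shows that the gradient of $\mathcal L$ is

$$\boldsymbol\Gamma(\boldsymbol\theta)=\int\begin{pmatrix}\eta'\mathbf c_T\\ \mathbf c_Z\end{pmatrix}du=E\boldsymbol\psi_\theta,\qquad 
\boldsymbol\psi_\theta=q_1\begin{pmatrix}\eta'(U)\widetilde{\mathbf T}-\mathbf c_T'(U)/a(U)\\ \widetilde{\mathbf Z}\end{pmatrix}.\tag{4}$$

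If (1) holds at $\boldsymbol\theta$, then $\mathbf c\equiv\mathbf 0$, and an error in $\eta'$ alone causes no bias. Otherwise it does, so $\eta'$ must be estimated with care.

### 2.2 Local Quasilikelihood and the Estimated Score

Set aside $n_0=\lceil n/\log n\rceil$ observations as a pilot sample. The other $n_1=n-n_0$ form the main sample. Undefined ratios and inverses are set to zero.

Cut the index axis into bins of length $b=n^{-4/15}$. In each bin, let the constant $\widehat\eta$ maximize $\sum q_0(\vartheta+\boldsymbol\beta^T\mathbf Z_i,Y_i)$ over $|\vartheta|\le M_0$. The sum is over pilot observations in the bin, and $M_0=1+M+M\sup_\Theta|\boldsymbol\beta|$, with $M$ from Condition 2. With sums over the same observations and $\widehat m_i=\widehat\eta(U_i)+\boldsymbol\beta^T\mathbf Z_i$, put

$$\widehat a=-\frac1{n_0b}\sum q_2(\widehat m_i,Y_i),\qquad \widehat{\mathbf R}=\frac{\sum q_2(\widehat m_i,Y_i)\mathbf W_i}{\sum q_2(\widehat m_i,Y_i)}.$$

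Let $S$ be the union of the bins holding at least $n_0b^3$ pilot observations. Sparse regions are removed by the weight $\chi(u)=\{1-n^{1/15}\operatorname{dist}(u,S)\}_+$.

Let $J$ be an even, continuously differentiable probability density supported on $[-1,1]$. Put $K=2J-J*J$ and $K_h=h^{-1}K(\cdot/h)$, and define $J_h$ likewise. With $\varphi(u)=\operatorname{arsinh}u$, set

$$(\mathcal KF)(u)=\int K_h\{\varphi(u)-\varphi(v)\}F(v)\varphi'(v)\,dv,\qquad k(u,v)=(K_h)'\{\varphi(u)-\varphi(v)\}\varphi'(u)\varphi'(v).$$

Thus $(\mathcal KF)'(u)=\int k(u,v)F(v)\,dv$. The map $\varphi$ widens the window in the tails, which avoids a logarithmic loss.

In the main sample, let $\widehat q_i=q_1(\widehat m_i,Y_i)$ and $(\widehat{\mathbf T}_i,\widehat{\mathbf Z}_i)=\mathbf W_i-\widehat{\mathbf R}(U_i)$. Define

$$\mathbf H(O_i,O_j)=\chi(U_i)\,\widehat q_i\begin{pmatrix}\left\{(\mathcal K\widehat\eta)'(U_i)+k(U_i,U_j)\,\widehat q_j/\widehat a(U_j)\right\}\widehat{\mathbf T}_i\\ \widehat{\mathbf Z}_i\end{pmatrix},$$

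$$\widehat{\boldsymbol\Gamma}(\boldsymbol\theta)=\frac1{n_1(n_1-1)}\sum_{i\ne j}\mathbf H(O_i,O_j),\qquad \widehat{\mathcal L}(\boldsymbol\theta)=\frac1{n_1}\sum_iq_0(\widehat m_i,Y_i).$$

The pairwise correction is in the spirit of Robins, Li, Tchetgen & van der Vaart (2008). The use of a twicing kernel $K$ to make the bias a product of two errors comes from Newey, Hsieh & Robins (2004).

### 2.3 Details of the Algorithm

Take

$$h=\min(b,h_n),\qquad h_n=(n\Delta_n)^{-2/3},\tag{5}$$

with $h_n=\infty$ if $\delta=0$. Define meshes $\nu_0=n^{-1/(8d)}$ and $\nu_{j+1}=\max(\nu_j\nu_0^{s-1},\,n^{-1/2}+\Delta_n)$. Let $j_*$ be the first $j$ with $\nu_j=n^{-1/2}+\Delta_n$. It is bounded in $n$.

STEP 0: Let $\boldsymbol\theta^{(0)}$ maximize $\widehat{\mathcal L}$ over $\Theta\cap\nu_0\mathbb Z^d$.

STEP 1: Let $\widehat{\mathbf A}$ have $l$th column $\{\widehat{\boldsymbol\Gamma}(\boldsymbol\theta^{(0)})-\widehat{\boldsymbol\Gamma}(\boldsymbol\theta^{(0)}+\nu_0\mathbf e_l)\}/\nu_0$, where $\mathbf e_l$ is the $l$th unit vector.

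STEP 2: For $j<j_*$, let $\boldsymbol\theta^{(j+1)}$ be a point of $\Theta\cap\nu_{j+1}\mathbb Z^d$ nearest to $\boldsymbol\theta^{(j)}+\widehat{\mathbf A}^{-1}\widehat{\boldsymbol\Gamma}(\boldsymbol\theta^{(j)})$.

STEP 3: Report $\widehat{\boldsymbol\theta}=\boldsymbol\theta^{(j_*)}+\widehat{\mathbf A}^{-1}\widehat{\boldsymbol\Gamma}(\boldsymbol\theta^{(j_*)})$.

The rounding is Le Cam's discretization device (van der Vaart, 1998, Section 5.7). No consistent starting value is assumed.

## 3 DISTRIBUTION THEORY: THE ESTIMATED SCORE

**Theorem 1:** Assume Conditions 1 and 2 of the appendix, with $1<s\le2$, and let $n^{-2/5}\le h\le b$. Then

$$\widehat{\boldsymbol\Gamma}(\boldsymbol\theta)=\frac1{n_1}\sum_i\boldsymbol\psi_\theta(O_i)+O_P\left[n^{-1}h^{-3/2}+h^{s-1}\min\{h^s,\delta_P(\boldsymbol\theta)\}\right]+o_P(n^{-1/2}).$$

The probability bounds are uniform in $P$ and in nonrandom $\boldsymbol\theta\in\Theta$.

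**Remark 1:** The first error term is $o(n^{-1/2})$ when $h\gg n^{-1/3}$. For a fixed lack of fit, the second is $o(n^{-1/2})$ when $h\ll n^{-1/(4s-2)}$. The two requirements are compatible exactly when $s>5/4$.

## 4 DISTRIBUTION THEORY: PARAMETRIC PARTS

### 4.1 Rates and Asymptotic Normality

Put $\boldsymbol\psi=\boldsymbol\psi_{\theta_P}$, $\mathbf A=-\nabla^2\mathcal L(\boldsymbol\theta_P)$ and $\boldsymbol\Omega_P=\mathbf A^{-1}E(\boldsymbol\psi\boldsymbol\psi^T)\mathbf A^{-1}$. Let $\mathbf D$ be the column vector $(\eta'(U)\widetilde{\mathbf T},\widetilde{\mathbf Z})$ at $\boldsymbol\theta_P$.

**Theorem 2:** Assume Condition 1. Let $1<s\le2$, and let $\delta=\delta_n\in[0,\infty]$ be any sequence.

(a) Uniformly over $\mathcal P_s(\delta)$,

$$\widehat{\boldsymbol\theta}-\boldsymbol\theta_P=\frac1n\sum_{i=1}^n\mathbf A^{-1}\boldsymbol\psi(O_i)+O_P(\Delta_n)+o_P(n^{-1/2}).$$

In particular, $\widehat{\boldsymbol\theta}-\boldsymbol\theta_P=O_P(n^{-1/2}+\Delta_n)$.

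(b) Suppose that

$$s>5/4\qquad\text{or}\qquad\delta_n=o(n^{-(5-2s)/6}).\tag{6}$$

Then, with $d_{BL}$ the bounded Lipschitz distance,

$$\sup_{P\in\mathcal P_s(\delta)}d_{BL}\left[\text{law of }n^{1/2}(\widehat{\boldsymbol\theta}-\boldsymbol\theta_P),\ \text{Normal}(\mathbf 0,\boldsymbol\Omega_P)\right]\longrightarrow0.\tag{7}$$

(c) If $P\in\mathcal P_s(0)$, then $\boldsymbol\psi=q_1\mathbf D$ and $\mathbf A=\mathbf Q\equiv E\{\rho_2(m_{\theta_P})\mathbf D\mathbf D^T\}$. If also $\operatorname{var}(Y\mid\mathbf X,\mathbf Z)=\sigma^2V(r)$, then $\boldsymbol\Omega_P=\sigma^2\mathbf Q^{-1}$.

**Remark 2:** The covariance in (c) is that of Theorem 5 of Carroll et al. (1995), written in the present parametrization. Thus, for $s>5/4$, one may run the algorithm with $\delta=\infty$. It is then valid whatever the size of the model error, and it loses nothing asymptotically when the model is true.

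### 4.2 Lower Bounds

**Theorem 3:** Assume Condition 1, and let $s$ and $\delta_n$ be as in Theorem 2. Suppose that some law $P_0$ satisfies Condition 2 with $M$ and all $M_\kappa$ halved, has regression function $\mu\{\eta_0(x+\boldsymbol\tau_0^T\mathbf t)+\boldsymbol\beta_0^T\mathbf z\}$ with $\boldsymbol\theta_0\in\Theta$, and has conditional variance bounded away from zero.

(a) For some $c>0$,

$$\liminf_{n\to\infty}\ \inf_{\widetilde{\boldsymbol\theta}}\ \sup_{P\in\mathcal P_s(\delta)}P\left\{|\widetilde{\boldsymbol\theta}-\boldsymbol\theta_P|\ge c(n^{-1/2}+\Delta_n)\right\}\ge\frac14,$$

where the infimum is over all estimators.

(b) If (6) fails, no estimator satisfies (7).

Both statements remain true if the covariate distribution is known to be that of $P_0$.

**Remark 3:** For fixed $\delta>0$ there are three cases. If $s>5/4$, the normal limit (7) holds. If $s=5/4$, the rate $n^{-1/2}$ is attainable but (7) is not. If $1<s<5/4$, the best rate is $n^{-(4s-2)/(4s+1)}$.

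**Remark 4:** For an example of $P_0$, take a binary response with the logit link, $\eta_0=\tanh$, $X_1$ standard normal, $\mathbf W$ independent of $X_1$ and uniform on a cube, and $\boldsymbol\theta_0$ interior to $\Theta$. It qualifies when the constants in Condition 2 are large enough. All laws used in the proof then have binary responses.

## 5 INFERENCE AND STANDARD ERRORS

A sandwich formula built from the familiar score $q_1\mathbf D$ omits the term in $\mathbf c_T'$ of (4). That term is recovered by counting both roles that an observation plays in $\widehat{\boldsymbol\Gamma}$. At $\boldsymbol\theta^{(j_*)}$, put

$$\widehat{\boldsymbol\psi}_i=\frac1{n_1-1}\sum_{j\ne i}\{\mathbf H(O_i,O_j)+\mathbf H(O_j,O_i)\},$$

and let $\widehat{\mathbf B}$ be the sample covariance matrix of these vectors.

**Theorem 4:** Under the assumptions of Theorem 2(b), $\widehat{\mathbf A}^{-1}\widehat{\mathbf B}(\widehat{\mathbf A}^{-1})^T=\boldsymbol\Omega_P+o_P(1)$, uniformly over $\mathcal P_s(\delta)$.

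## 6 DISCUSSION

### 6.1 The Design

Our conditions and those of Carroll et al. (1995) are not nested. We drop the mean model and the variance model, and we need fewer derivatives. We ask for more moments of $Y$, and we exclude densities of $X_1$ that jump at the edge of their support.

Such a design can be reduced to ours. Suppose that the conditional densities of $X_1$ have smoothness $s$ and are bounded below on $(-1,1)$, uniformly in $\mathbf w$. Keep an observation with probability $\exp\{-\epsilon/(1-X_1^2)\}$ if $|X_1|<1$, and discard it otherwise. The retained data satisfy Condition 2(iii) and have the same regression function. The target becomes a weighted best approximation, which is still the true parameter when (1) holds and is identified.

### 6.2 Other Questions

The results concern the estimator of Section 2. We do not know whether the local linear algorithms of Carroll et al. reach the threshold $5/4$. The bandwidth (5) uses $s$ and $\delta$, and we have not studied adaptation to them or finite-sample performance. The range $s\le1$ is not covered.

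## REFERENCES

Ai, C. & Chen, X. (2007). Estimation of possibly misspecified semiparametric conditional moment restriction models with different conditioning variables. *Journal of Econometrics*, **141**, 5–43.

Bickel, P. J. & Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A*, **50**, 381–393.

Birgé, L. & Massart, P. (1995). Estimation of integral functionals of a density. *Annals of Statistics*, **23**, 11–29.

Carroll, R. J., Fan, J., Gijbels, I. & Wand, M. P. (1995). Generalized partially linear single-index models. Manuscript of April 20, 1995, whose numbering is used here. Later version: *Journal of the American Statistical Association*, **92** (1997), 477–489.

Cui, X., Härdle, W. K. & Zhu, L. (2011). The EFM approach for single-index models. *Annals of Statistics*, **39**, 1658–1688.

Härdle, W., Hall, P. & Ichimura, H. (1993). Optimal smoothing in single-index models. *Annals of Statistics*, **21**, 157–178.

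Ichimura, H. & Lee, S. (2010). Characterization of the asymptotic distribution of semiparametric M-estimators. *Journal of Econometrics*, **159**, 252–266.

Kuchibhotla, A. K. & Patra, R. K. (2020). Efficient estimation in single index models through smoothing splines. *Bernoulli*, **26**, 1587–1618.

Newey, W. K. (1994). The asymptotic variance of semiparametric estimators. *Econometrica*, **62**, 1349–1382.

Newey, W. K., Hsieh, F. & Robins, J. M. (2004). Twicing kernels and a small bias property of semiparametric estimators. *Econometrica*, **72**, 947–962.

Robins, J., Li, L., Tchetgen, E. & van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, **2**, 335–421.

Robins, J., Tchetgen Tchetgen, E., Li, L. & van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics*, **3**, 1305–1321.

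van der Vaart, A. W. (1998). *Asymptotic Statistics.* Cambridge University Press, Cambridge.

Wang, L. & Cao, G. (2018). Efficient estimation for generalized partially linear single-index models. *Bernoulli*, **24**, 1101–1127.

White, H. (1982). Maximum likelihood estimation of misspecified models. *Econometrica*, **50**, 1–25.

Xu, J., Jia, Y., Chen, Y. & Chen, X. (2026). Finite-smoothing efficiency and inference in single-index models. arXiv:2611.22384.

## 7 APPENDIX

### 7.1 Conditions and Two Lemmas

The $C^s$ norm of a function is

$$\|F\|_s=\sup|F|+\sup|\nabla F|+\sup_{x\ne x'}\frac{|\nabla F(x)-\nabla F(x')|}{|x-x'|^{s-1}}.$$

**Condition 1:**

(i) $\mu$ has four continuous derivatives on $\mathbb R$, and $\mu'>0$;

(ii) $V$ is positive and has three continuous derivatives on the range of $\mu$;

(iii) $q_2(x,y)<0$ for all real $x$ and all $y$ in the range of $\mu$.

Least squares, logistic regression and log-linear Poisson regression satisfy Condition 1.

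**Condition 2:** Constants $M$ and $M_\kappa$, $0<\kappa<1$, are fixed. For all $\kappa,x,x'$ and $\mathbf w$:

(i) $|\mathbf W|\le M$ and $E(|Y|^{1/\kappa}\mid\mathbf X,\mathbf Z)\le M_\kappa$;

(ii) $\|g\{r(\cdot,\mathbf w)\}\|_s\le M$;

(iii) the conditional density $\pi(x)=\pi(x\mid\mathbf w)$ of $X_1$ is differentiable on $\mathbb R$, and

$$\pi(x)\le M_\kappa(1+|x|)^{-1/\kappa},\qquad|\pi'(x)|\le M_\kappa\pi(x)^{1-\kappa},$$
$$|\pi'(x)-\pi'(x')|\le M_\kappa\{\pi(x)+\pi(x')\}^{1-\kappa}|x-x'|^{s-1};$$

(iv) $\boldsymbol\theta_P$ is at distance at least $1/M$ from the boundary of $\Theta$, and $\mathcal L(\boldsymbol\theta_P)-\mathcal L(\boldsymbol\theta)\ge|\boldsymbol\theta-\boldsymbol\theta_P|^2/M$ on $\Theta$.

Part (iii) admits normal and logistic densities, and compactly supported densities such as the one proportional to $\exp\{-1/(1-x^2)\}$.

Constants below are uniform in $P$ and $\boldsymbol\theta$. We regard $f,\eta,a,\mathbf R$ and $\mathbf c$ as functions of $(u,\boldsymbol\theta)$. The symbol $\Lambda$ stands for any function bounded by $C_\kappa f^{-\kappa}$ for every $\kappa>0$. Since $f$ decays faster than any power, polynomials in $u$ are of this type. Moreover, for every $\kappa$ and $0<t\le1$,

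$$\int\Lambda f\,du\le C,\qquad\int_{\{f\le t\}}\Lambda f\,du\le C_\kappa t^{1-\kappa}.\tag{8}$$

**Lemma A.1:** Assume Conditions 1 and 2(i)–(iii). Where $f>0$, we have $|\eta|\le M_0-1$, $|\mathbf R|\le C$, $|\mathbf c|\le Cf$ and $f/C\le a\le Cf$. On the ball of radius $c_\kappa f^\kappa$ about such a point $(u,\boldsymbol\theta)$:

- $f$ stays within a factor 2 of its value at the center;
- $\eta$ and $\mathbf R$ have $C^s$ norms at most $C_\kappa f^{-\kappa}$;
- $f$, $a$ and $\mathbf c$ have $C^s$ norms at most $C_\kappa f^{1-\kappa}$.

**Proof:** For a bounded function $\omega$ of $\mathbf w$ and $j=0,1,2$, let

$$G_{j,\omega}(u,\boldsymbol\theta,\vartheta)=\int\omega(\mathbf w)\,q_j\{\vartheta+\boldsymbol\beta^T\mathbf z,\ r(u-\boldsymbol\tau^T\mathbf t,\mathbf w)\}\,\pi(u-\boldsymbol\tau^T\mathbf t\mid\mathbf w)\,dP(\mathbf w).$$

Since $q_j$ is affine in $y$, this equals $f(u)E\{\omega\, q_j(\vartheta+\boldsymbol\beta^T\mathbf Z,Y)\mid U=u\}$.

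Condition 2(iii) makes $\pi^\kappa$ Lipschitz. Hence $|\pi(x)-\pi(x')|\le C_\kappa\{\pi(x)+\pi(x')\}^{1-\kappa}\min(1,|x-x'|)$. For bounded $\vartheta$, the product rule and Jensen's inequality now give $|G|\le Cf$ and $|\nabla G|\le C_\kappa f^{1-\kappa}$. They also bound the Hölder quotient of $\nabla G$ between two points by $C_\kappa(f_1+f_2)^{1-\kappa}$, where $f_1,f_2$ are the values of $f$ at those points.

The same bounds hold for $f$ itself. Thus $f^\kappa$ is Lipschitz, which gives the factor 2. On the stated ball, $G/f$ therefore has $C^s$ norm at most $C_\kappa f^{-3\kappa}$.

The function $G_{1,1}/f$ is strictly decreasing in $\vartheta$, with derivative below $-1/C$ on $[-M_0,M_0]$. By Condition 2(ii), its root lies in $[-M_0+1,M_0-1]$. This root is $\eta$. Apply the implicit function theorem, substitute $\vartheta=\eta$ in $a=-G_{2,1}$, $\mathbf R=G_{2,\mathbf w}/G_{2,1}$ and $\mathbf c=G_{1,\mathbf w}$, and rename $\kappa$. This proves the lemma.

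**Lemma A.2:** Assume Conditions 1 and 2(i)–(iii).

(a) Formula (4) holds, and $\|\boldsymbol\Gamma\|_s\le C$ on $\Theta$.

(b) The vectors $\boldsymbol\psi_\theta$ are bounded in $L_4(P)$ and are equicontinuous in $\boldsymbol\theta$ in $L_2(P)$.

(c) Hold the design fixed, and let $r_n$ satisfy Condition 2(ii), with $r_n\to r$ and $\partial_xr_n\to\partial_xr$ uniformly. Then $\mathcal L_n\to\mathcal L$ in $C^2(\Theta)$. The corresponding $\boldsymbol\psi_\theta$ converge in $L_2(P)$, uniformly in $\boldsymbol\theta$.

(d) Under Condition 2(iv) as well, $\delta_P(\boldsymbol\theta)\le C\{\delta_P(\boldsymbol\theta_P)+|\boldsymbol\theta-\boldsymbol\theta_P|\}$. Also, $\delta_P(\boldsymbol\theta_P)\le C\|r-\mu(m)\|_{L_2(P)}$ for any bounded predictor $m$ of the form in (1), with $C$ depending on its bound.

**Proof:** (a) We have $\mathcal L=\int G_{0,1}(u,\boldsymbol\theta,\eta)\,du$. The integrand, extended by zero where $f=0$, is continuously differentiable with gradient bounded by $\Lambda f$. Since $G_{1,1}=0$ at $\eta$, only the explicit dependence on $\boldsymbol\theta$ contributes to the derivative. We have

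$$\partial_\beta G_{0,1}=\mathbf c_Z,\qquad \partial_\tau G_{0,1}=-\partial_uG_{0,\mathbf t}=\eta'\mathbf c_T-\frac d{du}G_{0,\mathbf t}(u,\boldsymbol\theta,\eta).$$

The total derivative integrates to zero. Together with (3), this gives (4). Next,

$$\nabla\boldsymbol\Gamma=\int\begin{pmatrix}\eta'\,\nabla_\theta\mathbf c_T-\mathbf c_T'\,\nabla_\theta\eta\\ \nabla_\theta\mathbf c_Z\end{pmatrix}du,\tag{9}$$

where $\nabla_\theta\eta$ is a row vector. To verify (9), multiply $\mathbf c$ by a smooth function of $f/t$ that vanishes for $f\le t$ and equals one for $f\ge2t$. The formula then follows by mollifying $\eta$ and integrating by parts. The product still has gradient bounded by $\Lambda f$. By (8), both $\boldsymbol\Gamma$ and the right side of (9) are recovered uniformly as $t\to0$.

The integrand of (9) is bounded by $\Lambda f$. Compare its values at $\boldsymbol\theta$ and $\boldsymbol\theta'$, and let $\bar f$ be the larger of the two values of $f$. The difference is at most $C_\kappa\bar f^{1-2\kappa}|\boldsymbol\theta-\boldsymbol\theta'|^{s-1}$. This follows from Lemma A.1 if $|\boldsymbol\theta-\boldsymbol\theta'|\le c_\kappa\bar f^\kappa$, and from the bound $\Lambda f$ otherwise. Integration gives (a).

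(b) We have $|\boldsymbol\psi_\theta|\le(1+|Y|)\Lambda(U)$, which gives the $L_4$ bound. Lemma A.1 gives equicontinuity on $\{f(U)\ge t\}$. By (8) and the $L_4$ bound, the complement is negligible as $t\to0$.

(c) The functions $G_{j,\omega}$ and their gradients converge uniformly. Hence so do $\eta,a,\mathbf R,\mathbf c$ and their gradients on $\{f\ge t\}$. Use (4), (8) and (9).

(d) The function $q_0(\cdot,r)$ is maximized at $g(r)$, and on bounded sets its second derivative lies between two negative constants. So for bounded $m$, the difference $Eq_0\{g(r),Y\}-Eq_0(m,Y)$ is within constant factors of $E\{r-\mu(m)\}^2$. Both claims follow, because $m_{\theta_P}$ maximizes $Eq_0(m,Y)$ over the model and $\mathcal L(\boldsymbol\theta_P)-\mathcal L(\boldsymbol\theta)\le C|\boldsymbol\theta-\boldsymbol\theta_P|^2$. This proves the lemma.

### 7.2 Proof of Theorem 1

Fix a small $\epsilon>0$. We write $x\preceq y$ if $|x|\le Cn^{l\epsilon}y$ for an absolute constant $l$. Each use of such a bound leaves a fixed power of $n$ to spare, so the extra factor is harmless when $\epsilon$ is small enough in terms of $s$.

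*The pilot.* Let $S^+$ be the $2n^{-1/15}$-neighborhood of $S$, and let $e(u)=b+\{nbf(u)\}^{-1/2}$. We claim that, with probability $1-O(n^{-1})$,

$$f\le Cb^2\ \text{ off }S,\qquad f\ge b^2/C\ \text{ on }S^+,\tag{10}$$

$$|\widehat\eta-\eta|+|\widehat a/a-1|+|\widehat{\mathbf R}-\mathbf R|\preceq e\ \text{ on }S^+.\tag{11}$$

Where $f\ge n^{-1}$, Lemma A.1 shows that $f$ changes by at most a factor 2 over distances $3n^{-1/15}$. The threshold $n_0b^3$ is of order $n^{1/5}/\log n$, so (10) follows from Chernoff's bounds. For bins of small probability $p_0$, use the bound $(3n_0p_0/N)^N$ on the chance of $N$ or more observations, which is summable over the bins.

There are $\preceq b^{-1}$ bins on which $f\ge b^2/C$. In such a bin, for $j=1,2$, consider

$$(n_0b)^{-1}\sum\omega(\mathbf W_i)\,q_j(\vartheta+\boldsymbol\beta^T\mathbf Z_i,Y_i).$$

Its mean is within $\Lambda fb$ of $G_{j,\omega}(u,\boldsymbol\theta,\vartheta)$ for every $u$ in the bin. By Rosenthal's inequality, its centered version has every $L_l$ norm at most $C_lf(n_0bf)^{-1/2}$. The same is true of the centered derivative in $\vartheta$, and hence of the supremum over $|\vartheta|\le M_0$.

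Markov's inequality now shows that the total error is $\preceq fe$ in all these bins, with the required probability. Since $G_{1,1}$ has slope below $-f/C$, this locates $\widehat\eta$ and gives (11).

From now on, condition on a pilot sample satisfying (10) and (11). On $S^+$ we have $|u|\preceq1$, $\Lambda\preceq1$ and $e^2\le Cn^{-1/5}$. Using $h\ge n^{-2/5}$ and $b^2=n^{-8/15}$, we get

$$\int_{S^+}fe^2\preceq b^2+\frac1{nb}\preceq b^2,\qquad\frac1h\int_{S^+}fe^4\preceq\frac1h\left(b^4+\frac1{n^2b^4}\right)\preceq b^2.\tag{12}$$

Note that $b^2=o(n^{-1/2})$ and $b^2/h\le n^{-2/15}$.

*The smoother.* Define $\mathcal J$ like $\mathcal K$, with $J_h$ in place of $K_h$. In the coordinate $\varphi(u)$, both operators are convolutions with even kernels, and $\int F\,dG$ does not depend on the coordinate. Hence $I-\mathcal K=(I-\mathcal J)^2$, and for compactly supported $F$,

$$\int F(\mathcal JG)'\,du=-\int(\mathcal JF)'G\,du.\tag{13}$$

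The same identity holds for $\mathcal K$.

Near the support of $\chi$, the windows have length at most $\Lambda h$. They lie in $S^+$, and $f$ and $e$ change by bounded factors across them. Also, $|(\mathcal KF)'|$ is at most $C/h$ times the maximum of $|F|$ over the window, and at most $C$ times the maximum of $|F'|$. Taylor's formula and Lemma A.1 give

$$|(\eta-\mathcal J\eta)'|\le\Lambda h^{s-1},\qquad|\mathbf c-\mathcal J\mathbf c|\le\Lambda fh^s,\qquad|(\mathbf c-\mathcal J\mathbf c)'|\le\Lambda fh^{s-1},\tag{14}$$

and likewise for $\mathcal K$. Call $u$ an edge point if $\chi$ is not identically one on its window. By (10), $f\le Cb^2$ at edge points.

*The mean.* For a new observation, put

$$\bar\eta=\widehat\eta+f\,E(\widehat q\mid U)/\widehat a,\qquad\bar{\mathbf c}=f\,E[\widehat q\,\{\mathbf W-\widehat{\mathbf R}(U)\}\mid U].$$

Expand $\widehat q=q_1+q_2(\widehat\eta-\eta)+O\{(1+|Y|)(\widehat\eta-\eta)^2\}$. By (3) and (11), the first-order errors cancel, so that on $S^+$

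$$\bar\eta-\eta\preceq e^2,\qquad\bar{\mathbf c}-\mathbf c\preceq fe^2.\tag{15}$$

The $\boldsymbol\beta$ block of $E\mathbf H$ is $\int\chi\bar{\mathbf c}_Z$. By (8), (12) and (15), it differs from $\int\mathbf c_Z$ by $\preceq b^2$. By (13), the $\boldsymbol\tau$ block is

$$\int\chi\bar{\mathbf c}_T(\mathcal K\bar\eta)'=\int\chi\mathbf c_T(\mathcal K\eta)'+\int\chi(\bar{\mathbf c}_T-\mathbf c_T)(\mathcal K\bar\eta)'-\int\{\mathcal K(\chi\mathbf c_T)\}'(\bar\eta-\eta).$$

The second integral on the right is $\preceq\int_{S^+}fe^2(1+e^2/h)\preceq b^2$. Since $\{\mathcal K(\chi\mathbf c_T)\}'\preceq f+n^{1/15}b^2$, the third is also $\preceq b^2$.

The first integral is $\int\chi\mathbf c_T\eta'-\mathbf b_n$. Here $\int\chi\mathbf c_T\eta'$ differs from $\int\mathbf c_T\eta'$ by $\preceq b^2$, and by (13),

$$\mathbf b_n=\int\chi\mathbf c_T\,(\eta-\mathcal K\eta)'=\int\{(I-\mathcal J)(\chi\mathbf c_T)\}\,(\eta-\mathcal J\eta)'.$$

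We bound $\mathbf b_n$ in two ways. Since $|\mathbf c|\le CfE\{|r-\mu(m_\theta)|\mid U\}$, the first expression, (14) and the Cauchy–Schwarz inequality give $|\mathbf b_n|\le Ch^{s-1}\delta_P(\boldsymbol\theta)$. In the second expression, edge points contribute $\preceq b^2$, and the other points contribute at most $h^{2s-1}\int\Lambda f$. Therefore

$$|E\mathbf H-\boldsymbol\Gamma(\boldsymbol\theta)|\le Ch^{s-1}\min\{h^s,\delta_P(\boldsymbol\theta)\}+o(n^{-1/2}).\tag{16}$$

*The linear part.* The kernel $k$ is antisymmetric. The conditional expectations of $\mathbf H$ given its first and second arguments are therefore, the latter up to an additive constant,

$$\mathbf H_1=\chi\,\widehat q\begin{pmatrix}(\mathcal K\bar\eta)'\,\widehat{\mathbf T}\\ \widehat{\mathbf Z}\end{pmatrix},\qquad\mathbf H_2=-\frac{\widehat q}{\widehat a}\begin{pmatrix}\{\mathcal K(\chi\bar{\mathbf c}_T)\}'\\ \mathbf 0\end{pmatrix}.$$

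At points of $S^+$ other than edge points, (11), (14) and (15) give

$$\mathbf H_1+\mathbf H_2-\boldsymbol\psi_\theta\preceq(1+|Y|)(e+h^{s-1}+e^2/h).$$

At edge points of $S^+$, the same bound holds with $n^{1/15}$ added in the last factor. Off $S^+$, both $\mathbf H_1$ and $\mathbf H_2$ vanish. By (8) and (12),

$$E|\mathbf H_1+\mathbf H_2-\boldsymbol\psi_\theta|^2\preceq h^{2s-2}+b^2/h+n^{2/15}b^2,\tag{17}$$

so the left side tends to zero.

*The degenerate part.* On $S^+$, $\widehat a\ge f/C$ and $\widehat{\mathbf R}$ is bounded. Also $|(\mathcal K\widehat\eta)'|\le C/h$. Thus

$$E|\mathbf H|^2\le\frac C{h^2}+C\iint\chi(u)^2k(u,v)^2\frac{f(u)}{f(v)}\,du\,dv\le\frac C{h^2}+\frac C{h^3}\int\varphi'(u)^3du\le\frac C{h^3}.\tag{18}$$

The degenerate term in Hoeffding's decomposition of $\widehat{\boldsymbol\Gamma}$ is therefore $O_P(n^{-1}h^{-3/2})$. Combining this with (16) and (17) completes the proof.

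### 7.3 Proofs of Theorems 2 and 4

From (2) and (5), $h_n\ge n^{-2/5}$. For $\delta>0$,

$$h_n^{s-1}\min(h_n^s,\delta)=n^{-1}h_n^{-3/2}=\Delta_n.\tag{19}$$

Also $n^{-1}b^{-3/2}=n^{-3/5}$. So in all cases

$$n^{-1}h^{-3/2}+h^{s-1}\min(h^s,\delta)\le2\Delta_n+n^{-3/5}.$$

*The starting value.* Given a pilot satisfying (10) and (11), $\widehat{\mathcal L}(\boldsymbol\theta)$ has variance $O(n^{-1})$. Its bias is at most $C\int f(\widehat\eta-\eta)^2\preceq b^2$. The grid in Step 0 has $O(n^{1/8})$ points. By Chebyshev's inequality, $|\widehat{\mathcal L}-\mathcal L|\le n^{-1/4}\le\nu_0^2$ on the whole grid, with probability tending to one. Condition 2(iv) and Lemma A.2(a) then give $\boldsymbol\theta^{(0)}-\boldsymbol\theta_P=O_P(\nu_0)$.

*The iteration.* Let $\nu\le\nu_0$, and suppose that a random $\boldsymbol\theta^*\in\nu\mathbb Z^d$ satisfies $\boldsymbol\theta^*-\boldsymbol\theta_P=O_P(\nu)$. With probability arbitrarily close to one, it is among a bounded number of nonrandom points. Theorem 1 and Lemma A.2(a), (b), (d) apply at each of them. Writing $\bar{\boldsymbol\psi}=n^{-1}\sum_{i=1}^n\boldsymbol\psi(O_i)$, and using $h\le\nu_0$ and $n_1/n\to1$, we obtain

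$$\widehat{\boldsymbol\Gamma}(\boldsymbol\theta^*)=-\mathbf A(\boldsymbol\theta^*-\boldsymbol\theta_P)+\bar{\boldsymbol\psi}+O_P(\Delta_n+\nu\nu_0^{s-1})+o_P(n^{-1/2}).\tag{20}$$

Apply (20) to the points in Step 1. Since $\Delta_n\le n^{-2/5}\le\nu_0^s$, we get $\widehat{\mathbf A}=\mathbf A+O_P(\nu_0^{s-1})$. The eigenvalues of $\mathbf A$ are at least $2/M$. Hence, if $\boldsymbol\theta^{(j)}-\boldsymbol\theta_P=O_P(\nu_j)$,

$$\boldsymbol\theta^{(j)}+\widehat{\mathbf A}^{-1}\widehat{\boldsymbol\Gamma}(\boldsymbol\theta^{(j)})-\boldsymbol\theta_P=\mathbf A^{-1}\bar{\boldsymbol\psi}+O_P(\Delta_n+\nu_j\nu_0^{s-1})+o_P(n^{-1/2}).$$

The right side is $O_P(\nu_{j+1})$, so the induction continues. The case $j=j_*$ is Theorem 2(a).

By (2), condition (6) is equivalent to $n^{1/2}\Delta_n\to0$. Part (b) follows from (a), the $L_4$ bound on $\boldsymbol\psi$ and Liapounov's theorem.

For (c), the factor $r-\mu(\vartheta+\boldsymbol\beta^T\mathbf z)$ in $G_{1,\omega}$ vanishes at $\boldsymbol\theta=\boldsymbol\theta_P$ and $\vartheta=\eta(u)$, wherever $\pi>0$. Thus $\mathbf c=\mathbf 0$, and only this factor contributes to the derivatives of $G_{1,\omega}$:

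$$\partial_\theta G_{1,\omega}=-fE\{\omega\rho_2\,(\eta'\mathbf T^T,\mathbf Z^T)\mid U\},\qquad\partial_\vartheta G_{1,\omega}=-fE(\omega\rho_2\mid U).$$

Solving for $\nabla_\theta\eta$ gives $\nabla_\theta\mathbf c=-fE(\rho_2\widetilde{\mathbf W}\mathbf D^T\mid U)$. Now (9) yields $\mathbf A=\mathbf Q$. Under the variance model, $E(q_1^2\mid\mathbf X,\mathbf Z)=\sigma^2\rho_2$. This proves Theorem 2.

For Theorem 4, discretization again reduces the problem to nonrandom $\boldsymbol\theta$ tending to $\boldsymbol\theta_P$. By (18), $\widehat{\boldsymbol\psi}_i$ differs from $\mathbf H_1(O_i)+\mathbf H_2(O_i)$ by a constant plus an error of mean square $O\{(nh^3)^{-1}\}$. This tends to zero under (6), and the constant does not affect a sample covariance. By (17) and Lemma A.2(b), $\widehat{\mathbf B}=E\boldsymbol\psi\boldsymbol\psi^T+o_P(1)$. This proves Theorem 4.

### 7.4 Proof of Theorem 3

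In this subsection, $E$, $U$, $f$, $\rho_2$, $\widetilde{\mathbf W}$, $\mathbf D$ and $\mathbf Q$ refer to $P_0$ and $\boldsymbol\theta_0$. Write $r_0=\mu(m_0)$.

*Perturbations.* Let $Y^*$ be $Y$ truncated at a large level, and put

$$\Upsilon=\frac{Y^*-E(Y^*\mid\mathbf X,\mathbf Z)}{\operatorname{cov}(Y^*,Y\mid\mathbf X,\mathbf Z)}.$$

The variance and moment bounds make $\Upsilon$ bounded. Its conditional mean is zero, and the conditional mean of $Y\Upsilon$ is one. For a uniformly small function $\xi$ of the covariates, the law

$$dP_\xi=\{1+\mu'(m_0)\,\xi\,\Upsilon\}\,dP_0$$

has the design of $P_0$ and regression function $r_0+\mu'(m_0)\xi$.

Suppose that $\xi$ and $\partial_x\xi$ tend to zero uniformly and that Condition 2(ii) holds. By Lemma A.2(c), $P_\xi$ satisfies all of Condition 2 for large $n$. Its parameter satisfies

$$\boldsymbol\theta_\xi-\boldsymbol\theta_0=\{\mathbf Q^{-1}+o(1)\}\,\boldsymbol\Gamma_\xi(\boldsymbol\theta_0).\tag{21}$$

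Define $\Pi\xi=E(\rho_2\xi\mid U)/E(\rho_2\mid U)$ and $\mathbf c[\xi]=fE(\rho_2\xi\widetilde{\mathbf W}\mid U)$. Expanding the first equation in (3) under $P_\xi$ at $\boldsymbol\theta_0$, and then the definition of $\mathbf c$, gives

$$\eta_\xi=\eta_0+\Pi\xi+O(\|\xi\|_\infty^2),\qquad\mathbf c_\xi=\mathbf c[\xi]+O(f\|\xi\|_\infty^2).$$

In (4), first replace $\mathbf c_\xi$ by $\mathbf c[\xi]$, using $|\eta_\xi'|\le\Lambda$. Then replace $\eta_\xi$ by $\eta_0+\Pi\xi$, integrating the error by parts. The argument of Lemma A.1 gives $|\mathbf c[\xi]'|\le\Lambda f$ and $|(\Pi\xi)'|\le\Lambda$. The result is

$$\boldsymbol\Gamma_\xi(\boldsymbol\theta_0)=E(\rho_2\xi\mathbf D)+\begin{pmatrix}\int(\Pi\xi)'\,\mathbf c_T[\xi]\,du\\ \mathbf 0\end{pmatrix}+O(\|\xi\|_\infty^2).\tag{22}$$

*The parametric term.* Keep $\eta_0$ fixed and move $\boldsymbol\tau_0$ by $\epsilon n^{-1/2}$. The new regression function corresponds to some $\xi=O(\epsilon n^{-1/2})$ with $\partial_x\xi\to0$. For large $n$ it gives a law in $\mathcal P_s(0)$, at chi-squared distance $O(\epsilon^2/n)$ from $P_0$. For small $\epsilon$, the two product laws are within total variation $1/2$. This proves (a) whenever $\Delta_n\le n^{-1/2}$.

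*Two mixtures.* For the rest of the proof, we work along a subsequence on which $n^{1/2}\Delta_n$ is bounded away from zero. Put $h=h_n$, so that $n^{-2/5}\le h\le Cn^{-1/3}$. The comparison of two mixtures below follows the approach of Robins, Tchetgen Tchetgen, Li & van der Vaart (2009).

Let $\mathbf v=fE(\rho_2\widetilde T_1\widetilde{\mathbf W}\mid U)$. Since $\mathbf Q$ is nonsingular, there is a compact interval on which $f$ and the first component $v_1$ are positive. As in Lemma A.1, $\mathbf v$ is of class $C^s$ there. Place in this interval a maximal number of adjacent cells $[u_l,u_l+h)$.

Take a nonzero smooth function $\phi$ supported in $(0,1)$. For signs $\lambda_l=\pm1$ and $\iota\in\{0,1\}$, put

$$\zeta(u)=\sum_l\lambda_l\,\phi\{(u-u_l)/h\},\qquad\xi=\gamma_1\zeta(U)+\iota\gamma_2h\zeta'(U)\widetilde T_1,$$

where $\gamma_1=\epsilon h^s$ and $\gamma_2=\epsilon\min(h^s,\delta)$. The first term perturbs the link. The second adds a lack of fit aligned with the slope of that perturbation.

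We check that $P_\xi\in\mathcal P_s(\delta)$ for small $\epsilon$ and large $n$. The $C^s$ norm of $\xi$ in $x$ is at most $C\epsilon$, and its $C^1$ norm tends to zero. So Condition 2 holds. Lemma A.2(d), with $m=m_0+\gamma_1\zeta(U)$, bounds the lack of fit by $C(\gamma_2+\gamma_1^2)$. This is at most $\delta/2$, because $\gamma_1^2=o(n^{-1/2})$, while (19) gives $n^{1/2}\delta\to\infty$.

We have $\Pi\xi=\gamma_1\zeta$ and $\mathbf c[\xi]=\iota\gamma_2h\zeta'\mathbf v$. The second term in (22) is therefore $\iota\mathbf g_n$, where

$$\mathbf g_n=\gamma_1\gamma_2h\begin{pmatrix}\int(\zeta')^2\mathbf v_T\,du\\ \mathbf 0\end{pmatrix}.$$

This vector does not depend on the signs. By (19), its length is of exact order $\gamma_1\gamma_2/h=\epsilon^2\Delta_n$.

The first term in (22) is $\iota\gamma_2\int h\zeta'\,(\eta_0'\mathbf v_T,\mathbf v_Z)\,du$. Since $\zeta'$ integrates to zero over each cell, each cell contributes $\lambda_l$ times a fixed vector of size $O(\gamma_2h^s)$. The sum is always $O(\Delta_n)$. For independent fair signs it is $O_P(h^{1/2}\Delta_n)$. With such signs, (21) gives

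$$\boldsymbol\theta_\xi=\boldsymbol\theta_0+\iota\mathbf Q^{-1}\mathbf g_n+o_P(\Delta_n).\tag{23}$$

Let $\mathbb M_\iota$ be the average of $P_\xi^n$ over the signs. We show that, for small $\epsilon$,

$$\text{the total variation distance between }\mathbb M_0\text{ and }\mathbb M_1\text{ is at most }1/2.\tag{24}$$

Condition on the allocation of observations to cells, whose law is the same under both mixtures. The cells are then independent, and observations outside them have the same law under both.

Consider a cell containing $N$ observations. Relative to $P_0$ conditioned on that cell, each has density $1+\lambda_lz_\iota$. Here $z_\iota$ has mean zero, $|z_\iota|\le\gamma\equiv C\gamma_1$, and $|z_1-z_0|\le C\gamma_2$. The mixture density is

$$p_\iota=\tfrac12\prod_i\{1+z_\iota(O_i)\}+\tfrac12\prod_i\{1-z_\iota(O_i)\}=\sum_{|I|\text{ even}}\ \prod_{i\in I}z_\iota(O_i).$$

The arithmetic–geometric mean inequality gives $p_0\ge(1-\gamma^2)^{N/2}\ge\exp(-N\gamma^2)$. Products over different subsets $I$ are orthogonal, so

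$$\int\frac{(p_1-p_0)^2}{p_0}\le\exp(N\gamma^2)\sum_{j\ge2}\binom Nj(Cj\gamma^{j-1}\gamma_2)^2\le CN^2\gamma_1^2\gamma_2^2\exp(2N\gamma^2).$$

The count $N$ is binomial with mean $O(nh)$, where $nh\to\infty$ and $nh\gamma^2\to0$. Hence $E\{N^2\exp(2N\gamma^2)\}\le C(nh)^2$.

Kullback–Leibler divergence is bounded by chi-squared distance and adds over the $O(1/h)$ cells. The divergence between the mixtures is thus at most $Cn^2h\gamma_1^2\gamma_2^2$, which equals $C\epsilon^4$ by (19). Pinsker's inequality gives (24).

Any estimator yields a test of $\iota$, by choosing the nearer of $\boldsymbol\theta_0$ and $\boldsymbol\theta_0+\mathbf Q^{-1}\mathbf g_n$. By (24), the two error probabilities sum to at least $1/2$. Together with (23), this proves (a).

*Proof of (b).* Suppose that (6) fails and that an estimator $\widetilde{\boldsymbol\theta}$ satisfies (7). By (a), applied along subsequences, $n^{1/2}\Delta_n$ is bounded. We may therefore assume that it has a finite positive limit. We first show that $\widetilde{\boldsymbol\theta}$ is asymptotically linear along the laws just constructed, by the argument behind the convolution theorem.

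Take any sequence $P_n=P_{\xi_n}$ of these laws. Put $\boldsymbol\Psi=\mathbf Q^{-1}q_1(m_0,Y)\mathbf D$, and let

$$\mathbf E_n=n^{1/2}(\widetilde{\boldsymbol\theta}-\boldsymbol\theta_{P_n}),\qquad\mathbf L_n=n^{-1/2}\sum_{i=1}^n\{\boldsymbol\Psi(O_i)-E_{P_n}\boldsymbol\Psi\}.$$

Let $(\mathbf E_\infty,\mathbf L_\infty)$ be a subsequential limit in law. The density $dP_n/dP_0$ tends to one uniformly. By (7) and Lemma A.2, both marginals are $\text{Normal}(\mathbf 0,\boldsymbol\Omega_{P_0})$.

Let $\ell=\mu'(m_0)F\Upsilon^*$, where $F$ is a smooth, compactly supported function of the covariates. Here $\Upsilon^*$ is defined like $\Upsilon$, with any sufficiently large truncation level. For fixed real $t$, put

$$dP_{n,t}=dP_n+tn^{-1/2}\ell\,dP_0.$$

Its regression function corresponds to $\xi_n+tn^{-1/2}F$. Since $n^{1/2}\delta\to\infty$, this law is in $\mathcal P_s(\delta)$ for large $n$. The cross terms in (22) are $O(h^{s-1}n^{-1/2})$. So (21) and (22) give

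$$n^{1/2}(\boldsymbol\theta_{P_{n,t}}-\boldsymbol\theta_{P_n})\longrightarrow t\,\mathbf Q^{-1}E(\rho_2F\mathbf D)=t\,E(\boldsymbol\Psi\ell).$$

The log-likelihood ratio of $P_{n,t}^n$ to $P_n^n$ is $t\,\Xi_n-t^2E\ell^2/2+o_P(1)$, where $\Xi_n=n^{-1/2}\sum\{\ell(O_i)-E_{P_n}\ell\}$. Pass to a further subsequence on which $\Xi_n$ converges jointly with $(\mathbf E_n,\mathbf L_n)$, with limit $\Xi$. Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6) says that the limit law under $P_{n,t}$ is obtained by weighting with the limiting likelihood ratio. Comparing its mean with that given by (7), we get

$$E\left\{\mathbf E_\infty\exp(t\,\Xi-t^2E\ell^2/2)\right\}=t\,E(\boldsymbol\Psi\ell).$$

Differentiation at $t=0$ gives $E(\mathbf E_\infty\Xi)=E(\boldsymbol\Psi\ell)=E(\mathbf L_\infty\Xi)$.

Each component of $\boldsymbol\Psi$ is $Y-r_0$ times a square-integrable function of the covariates. It is therefore an $L_2(P_0)$ limit of functions of the form $\ell$. It follows that $E\{(\mathbf E_\infty-\mathbf L_\infty)^T\mathbf L_\infty\}=0$. The two vectors have equal second moments, so $\mathbf E_\infty=\mathbf L_\infty$.

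The sequence $P_n$ was arbitrary. Hence $\mathbf E_n-\mathbf L_n\to0$ in probability, uniformly in $\iota$ and the signs. Finally, $E_{P_\xi}\boldsymbol\Psi=\mathbf Q^{-1}E(\rho_2\xi\mathbf D)$. By (21) and (22), under $\mathbb M_\iota$,

$$n^{1/2}(\widetilde{\boldsymbol\theta}-\boldsymbol\theta_0)-n^{-1/2}\sum_{i=1}^n\boldsymbol\Psi(O_i)=\iota\,n^{1/2}\mathbf Q^{-1}\mathbf g_n+o_P(1).$$

The left side is a statistic, and $n^{1/2}|\mathbf g_n|$ is bounded away from zero. We thus have a consistent test of $\mathbb M_0$ against $\mathbb M_1$, contrary to (24). This completes the proof.
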